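# Acquisition of Structured Signals from File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based recovery algorithms use the reconstructions that a code produces. We ask whether the size of the compressed file is enough. Suppose that, at every relevant noise level, a code typically spends at most $b$ bits per symbol more on a noisy copy of $x\in\mathbb R^n$ than the entropy of the noise. Fix $b$ and a sampling ratio above $1-4^{-b}$, and let the dynamic range be polynomial in $n$. We recover $x$ from Gaussian measurements using $2^{O(\sqrt n\log n)}$ file-size queries and arithmetic operations. Below this ratio, every algorithm needs $2^{\Omega(n)}$ calls for some code and signal, even with access to both encoder and decoder. The main tool is a list denoiser that uses only a membership test for a set of small volume.

## I. Introduction

A compressed sensing (CS) algorithm estimates $x\in\mathbb R^n$ from $m<n$ noisy measurements $y=Ax+z$. It needs a model of $x$, and compression codes are a rich source of models. Beygi, Jalali, Maleki and Mitra [1], [2] turn a code with encoder $f$ and decoder $g$ into a recovery algorithm, compression-based gradient descent (C-GD), by applying $g\circ f$ after each gradient step. For a code with $r$ bits per symbol, they prove convergence from about $80nr$ Gaussian measurements. Their analysis assumes that $g\circ f$ returns a nearest codeword, exactly or up to an additive error [2, Assumption 1, Theorem 3]. Related guarantees rely on approximate projections [3], [4] or on a denoiser [5].

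Many compressors provide none of these. Consider a fine uniform quantizer followed by PNG, FLAC or a neural lossless coder. Then $g\circ f$ is rounding, whichever coder is used, and C-GD learns nothing from it. The structure that the coder captures shows up in the size of the file. Searching for a short description consistent with the measurements is statistically very effective [6]–[8]. For a general code, however, the available methods are exhaustive search and annealing without a useful bound on its running time [9].

*Can a signal be recovered in less than exponential time from file sizes alone? If so, how many measurements are needed?*

We answer both questions for fixed sampling ratios and polynomial dynamic range. The relevant quantity is the overhead $b$: the bits per symbol that a noisy copy of $x$ costs beyond the entropy of the noise. Above the ratio $1-4^{-b}$, Gaussian measurements and $2^{O(\sqrt n\log n)}$ file sizes suffice for each fixed signal, with no regularity assumption on the code. Below it, exponentially many calls are needed in the worst case. The algorithm is not practical, and we do not know whether polynomial time is possible at this threshold.

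The main new step is Theorem 3, an algorithmic counterpart of Stam's inequality [10]. That inequality bounds the error of the posterior mean by the entropy of the noisy signal, but computing this estimator requires the prior. We approach the same error with a one-bit test in place of the prior. The proof uses a hybrid argument [11] and the idea of improving a model with any test that refutes it [12]. The passage from denoising to CS follows approximate message passing [5] and its Gaussian conditioning analysis [13], [14].

## II. Length-based Recovery

Throughout, $Z$ and its variants are independent standard Gaussian vectors in $\mathbb R^n$. We write $B(R)$ for the centered ball of radius $R$. The quantity $(\operatorname{vol}B(\sqrt n))^{1/n}$ is at most $\sqrt{2\pi e}$ and converges to it. Real arithmetic and random sampling have unit cost.

Let $f:\mathbb R^n\to\{0,1\}^*$ be a Borel encoder, and let $\ell(u)$ be the length of $f(u)$. The code has *resolution* $\Delta$ if every set $f^{-1}(\text{file})$ has volume at most $\Delta^n$. This holds for any lossless coder applied after a uniform quantizer of step $\Delta$. It also holds for any lossy code whose Euclidean error is at most $\Delta\sqrt{n/(2\pi e)}$ on all inputs.

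At this resolution, noise of standard deviation $\sigma\gg\Delta$ costs about $\log_2(\sqrt{2\pi e}\,\sigma/\Delta)$ bits per symbol. Define

$$\Omega_\sigma=\Big\{u:\ \frac{\ell(u)}n\le b+\log_2\frac{\sqrt{2\pi e}\,\sigma}{\Delta}\Big\}.\tag{1}$$

We say that $x$ has *overhead at most $b$ at level $\sigma$* if $\mathbb P(x+\sigma Z\in\Omega_\sigma)\ge1/2$.

**Theorem 1.** *Fix $b>0$, $\mu\in(1-4^{-b},1)$ and $p>0$. There are a constant $C$ and a randomized algorithm with the following property. Let $0<\delta\le\rho\le n^p\delta$ and $\|x\|\le\rho\sqrt n$. Suppose that $x$ has overhead at most $b$ at every level in $[\delta,C\rho]$. Let $A$ have $m=\lceil\mu n\rceil$ rows and i.i.d. $\mathcal N(0,1/n)$ entries. Let $z\sim\mathcal N(0,\sigma_z^2I)$ be independent of $A$, with $\sigma_z\le\delta$.*

*Given $A,y,\rho,\delta,\Delta$, the algorithm uses $2^{O(\sqrt n\log n)}$ evaluations of $\ell$ and arithmetic operations. With probability $1-o(1)$, uniformly in the code and in $x$, its output satisfies*

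$$\frac1{\sqrt n}\|\hat x-x\|\le C\delta .$$

The hypothesis concerns only noisy copies of the one signal $x$. Elsewhere the file size may behave arbitrarily.

The overhead plays the role of a rate. For example, let $x$ lie in a set of $2^{nr}$ vectors. Consider a code that quantizes its input and stores the index of the nearest member of the set. It then stores the rank of the quantized input among lattice points ordered by distance from that member. By the count (7) below, its overhead is at most $r+o(1)$ whenever $\sigma/\Delta\to\infty$.

The proof also covers the fixed-rate codes of [1], with arbitrary encoders.

**Corollary 1.** *Fix $r>0$ and $\beta\ge1$, and let $(f,g)$ have at most $2^{nr}$ codewords. In Theorem 1, replace the overhead assumption by*

$$\mathbb P\big(\|u-g(f(u))\|\le\beta\sigma\sqrt n\big)\ge\tfrac12,\qquad u=x+\sigma Z,\quad \sigma\in[\delta,C\rho].$$

*Then the conclusion holds for every $\mu\in(1-\beta^{-2}4^{-r},1)$, with calls to $g\circ f$ in place of calls to $\ell$.*

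For a nearest-codeword encoder whose error on $x$ is $o(\delta\sqrt n)$, any $\beta>1$ is admissible. The resulting threshold $1-4^{-r}$ is less than $1.39r$, and is less than $1$ at every rate. In comparison, $80r<1$ requires $r<1/80$, although C-GD has the advantage of polynomial running time.

The threshold in Theorem 1 cannot be lowered, even by opening the files.

**Theorem 2.** *Fix $b>0$ and $0<\mu<1-4^{-b}$. There is $c>0$ such that the following holds for large $n$ and any $0<\delta\le\rho$. Consider any random or deterministic matrix $A$ with at most $\mu n$ rows. Consider any randomized algorithm that receives $A$ and $y=Ax$ and makes at most $2^{cn}$ calls to $f$ and $g$.*

*Then there are a code of resolution $\delta/n$ and a signal with $\rho\sqrt n/2\le\|x\|\le\rho\sqrt n$ such that $x$ has overhead at most $b$ at every level $\sigma\ge\delta$, and*

$$\mathbb P\big(\|\hat x-x\|\ge2^{-b}\|x\|\big)\ge1-2^{-cn}.$$

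## III. Denoising with a Compressibility Test

The set (1) is useful because it has small volume and contains half of the noisy copies of $x$. These two properties suffice for denoising.

**Theorem 3.** *Fix $K\ge1$ and $\theta\in(1-K^{-2},1)$. There are $\kappa\in(1,2)$ and a randomized algorithm with the following property for large $n$. The algorithm receives $\sigma>0$, a vector $v$, and a membership oracle for a Borel set $\Omega$. It uses $2^{O(\sqrt n\log n)}$ queries and operations, and returns a list of $2^{O(\sqrt n)}$ vectors. Suppose that*

$$\operatorname{vol}\Omega\le\operatorname{vol}B(K\kappa\sigma\sqrt n),\qquad \mathbb P(x+\kappa\sigma Z\in\Omega)\ge\tfrac12 .$$

*Then there is a set $\mathcal G$ of standard Gaussian measure at least $1-e^{-\sqrt n}$ for which the following holds. For every $v$ within distance $\sigma n^{1/4}$ of $x+\sigma\mathcal G$, with probability at least $1-e^{-n}$ the list contains a vector $\hat x$ with $\|\hat x-x\|^2\le\theta n\sigma^2$.*

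To describe the algorithm, choose $J>0$ and $\eta\in(0,1/4)$ with

$$J<(1-\eta)^3K^{-2},\qquad 1+\eta-J\le\theta(1-2\eta).\tag{2}$$

Set $\kappa=(1-2\eta)^{-1/2}$, rescale so that $\kappa\sigma=1$, and let $h=\sqrt{\eta/(4000n)}$.

A *state* consists of three objects:

- a noise variance $s$;
- a randomized score $S$ with values in $\{0,1,2,\dots\}$;
- a randomized estimator $D$ with $\|D(v)-v\|^2\le Jn$.

Every call to $S$ or $D$ uses fresh randomness. Initially $s=1$, $S=\mathbf 1_\Omega$ and $D(v)=v$. Write $\tau=sh(2-h)$. Two operations produce new states.

**Promote.** Keep $s$ and $D$. On input $v$, the new score computes

$$j=S(v),\qquad u=v+h(D(v)-v)+\sqrt\tau Z.$$

It returns $j+1$ if $S(u)\ge j\ge1$, and returns $j$ otherwise.

**Correct.** The new variance is $s(1-h)$. On input $v_0$, let $v=v_0+\sqrt{sh}\,Z$. The new score returns $S(v)$. The new estimator computes $j=S(v)$ and $\hat x=D(v)$, draws $a$ uniformly from $[0,1]$, and forms

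$$u=(1-a)\big(v+h(\hat x-v)\big)+av_0+\sqrt{(1-a^2)sh(1-h)}\,Z',$$

$$w=\frac1n\sum_{i=1}^nZ_i\,\mathbf 1\{S(u+\sqrt{sh}\,Z_i)\ge j\ge1\}.$$

It returns the projection of $\tilde x=\hat x+\frac1{32}\sqrt{s/h}\,w$ onto the ball of radius $\sqrt{Jn}$ about $v_0$.

The denoiser tries every sequence of $O(\sqrt n)$ operations.

To see why one sequence works, note that the move $v\mapsto v+h(x-v)+\sqrt\tau Z$ preserves $\mathcal N(x,sI)$. Promote imitates this move with $D(v)$ in place of $x$. If the imitation often keeps the score, noisy copies of $x$ climb to higher scores. Higher scores occupy much smaller volumes, so this cannot continue for long. If the imitation rarely keeps the score, then the score distinguishes $D(v)$ from $x$, and Correct uses this to improve $D$.

## IV. Proofs

### A. Two Gaussian estimates

Write $H_t\phi(u)=\mathbb E\,\phi(u+\sqrt tZ)$. Part (i) below is the Gaussian case of Wang's Harnack inequality [15]. Part (ii) is a Faber–Krahn inequality for the heat kernel.

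**Lemma 1.** *Let $\phi:\mathbb R^n\to[0,1]$ be Borel, and let $t>0$.*

*(i) For $0<\eta<1$,*

$$H_t\phi(u+d)\le\Big[H_t\phi(u)\exp\frac{\|d\|^2}{2t(1-\eta)}\Big]^\eta .$$

*(ii) If $\int\phi\le\operatorname{vol}B(K\sqrt n)$, then*

$$\int\phi\,H_t\phi\le\Big(1+\frac t{4K^2}\Big)^{-n/2}\int\phi .$$

*Proof.* (i) We have $H_t\phi(u+d)=\mathbb E[\phi(u+\sqrt tZ)L]$, where $L=\exp(\langle d,Z\rangle/\sqrt t-\|d\|^2/(2t))$. Apply Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$, and use $\phi^{1/\eta}\le\phi$.

(ii) By Riesz's rearrangement inequality [16, Theorem 3.7], $\int\phi H_t\phi$ does not decrease when $\phi$ is replaced by its symmetric decreasing rearrangement $\phi^*$. Let $B=B(R)$ have volume $\int\phi$, so that $R\le K\sqrt n$. Since $0\le\phi^*\le1$, and both $H_t\phi^*$ and $H_t\mathbf 1_B$ are symmetric decreasing,

$$\int\phi^*H_t\phi^*\le\int_BH_t\phi^*=\int\phi^*H_t\mathbf 1_B\le\int_BH_t\mathbf 1_B=\mathbb E\operatorname{vol}\big(B\cap(B-\sqrt tZ)\big).$$

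Two balls of radius $R$ whose centers are at distance $d$ intersect inside a ball of squared radius $(R^2-d^2/4)_+$. That ball has volume at most $e^{-d^2/(8K^2)}\operatorname{vol}B$. Taking the expectation with $d^2=t\|Z\|^2$ proves the claim. ∎

### B. A successful sequence of operations

Call a state *successful* if, for $v\sim\mathcal N(x,sI)$,

$$\mathbb P\big(\|D(v)-x\|^2\le\|v-x\|^2-Jn\big)\ge n^{-2}.$$

**Lemma 2.** *Under the assumptions of Theorem 3, some sequence of at most $C_0\sqrt n$ operations produces a successful state with $s\ge1-\eta$. The constant $C_0$ depends only on $K,J,\eta$.*

*Proof.* Let $\phi_j(v)=\mathbb P(S(v)\ge j)$ for fixed $v$, and let $V_j=\int\phi_j$. For $v\sim\mathcal N(x,sI)$, let

$$\mathcal E=\mathbb E\|D(v)-x\|^2,\qquad \pi=\mathbb P\big(S(u)\ge S(v)\ge1\big),$$

where $u$ is the point drawn in Promote. Until the state is successful, apply Promote if $\pi\ge1/16$, and apply Correct otherwise.

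Correct replaces $\phi_j$ by $H_{sh}\phi_j$. It therefore preserves every $V_j$, as well as the law of the score on an input of the current variance. Promote preserves $\phi_1$ and $\mathcal E$. Hence, at all times,

$$\mathbb P(S(v)\ge1)\ge\tfrac12,\qquad V_j\le V_1=\operatorname{vol}\Omega\quad(j\ge1).\tag{3}$$

*Step 1: the number of corrections.* Suppose that $\pi<1/16$ and $s\ge1/2$. Run the new estimator on $v_0\sim\mathcal N(x,s(1-h)I)$. Then $v\sim\mathcal N(x,sI)$, and conditionally on $(v,j,\hat x)$,

$$v_0\sim\mathcal N\big(v+h(x-v),\ sh(1-h)I\big).$$

Conditionally on $(v,j,\hat x,a)$, the point $u$ in Correct thus has law $\mathcal N(c_a,sh(1-h)I)$, where

$$c_a=v+h(\hat x-v)+ah(x-\hat x).$$

Use $\mathbb E[Z\phi(u+\sqrt tZ)]=\sqrt t\,\nabla H_t\phi(u)$ and $\tau=sh(1-h)+sh$ to get

$$\mathbb E[w\mid v,j,\hat x,a]=\mathbf 1_{j\ge1}\sqrt{sh}\;\nabla H_\tau\phi_j(c_a).$$

Integrating over $a$ gives

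$$\mathbb E\langle w,x-\hat x\rangle=\sqrt{s/h}\;\mathbb E\big[\mathbf 1_{j\ge1}\big(H_\tau\phi_j(c_1)-H_\tau\phi_j(c_0)\big)\big].\tag{4}$$

The term with $c_0$ has expectation $\pi$. The term with $c_1$ has expectation $\mathbb P(S(v')\ge S(v)\ge1)$, where $v'=v_0+\sqrt{sh}\,Z''$. Given $v_0$, the two scores are i.i.d. By symmetry, Jensen's inequality and (3),

$$\mathbb P\big(S(v')\ge S(v)\ge1\big)\ge\tfrac12\,\mathbb P\big(S(v')\ge1,\ S(v)\ge1\big)\ge\tfrac18 .$$

So (4) is at least $\frac1{16}\sqrt{s/h}$.

Given $(u,j)$, the mean of $w$ has norm at most $1$, and its total variance is at most $1$. Hence $\mathbb E\|w\|^2\le2$, and

$$\mathbb E\|\tilde x-x\|^2\le\mathcal E-\frac s{256h}+\frac s{512h}=\mathcal E-\frac s{512h}.$$

It remains to account for the projection. Suppose that $\tilde x$ lies outside the ball, in the unit direction $e$ from $v_0$. If $\langle e,x-v_0\rangle\le\sqrt{Jn}$, projecting does not increase the distance to $x$. Otherwise the projected point has squared error at most $\|v_0-x\|^2-Jn$.

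If the new state is not successful, the second case has probability less than $n^{-2}$. By Cauchy–Schwarz, it contributes at most $(\mathbb E\|v_0-x\|^4)^{1/2}/n\le2$ to the mean squared error.

Thus, for large $n$, each correction either succeeds or reduces $\mathcal E$ by at least $1/(2000h)$. Initially $\mathcal E=n$. By induction, there are at most $2000nh+1=O(\sqrt n)$ corrections, and throughout

$$s\ge1-h(2000nh+1)\ge1-\eta .$$

*Step 2: the number of promotions.* Fix $j\ge1$. An input $v$ is promoted from $j$ to $j+1$ with probability at most

$$\phi_j(v)\sup_{\|d\|^2\le h^2Jn}H_\tau\phi_j(v+d).$$

Apply Lemma 1(i), then Jensen's inequality for the probability measure $\phi_j(v)\,dv/V_j$, then Lemma 1(ii). (The case $V_j=0$ is trivial.) The integral of the last display is at most

$$V_j\Big[\Big(1+\frac\tau{4K^2}\Big)^{-n/2}\exp\frac{h^2Jn}{2\tau(1-\eta)}\Big]^\eta
=V_j\exp\Big\{-\frac{\eta hn}4\Big(\frac s{K^2}-\frac J{s(1-\eta)}+O(h)\Big)\Big\}.$$

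By (2) and $s\ge1-\eta$, this is at most $e^{-\Lambda}V_j$. Here $\Lambda=c_0\sqrt n$, and $c_0>0$ depends only on $K,J,\eta$.

A promotion therefore increases $V_{j+1}$ by at most $e^{-\Lambda}V_j$. After $k$ promotions, and any number of corrections,

$$V_{j+1}\le\binom kj e^{-j\Lambda}\operatorname{vol}\Omega\qquad(j\ge0).$$

The density of $\mathcal N(x,sI)$ is at most $(2\pi s)^{-n/2}$, and $s\ge1/2$. Consequently

$$\mathbb P(S(v)\ge j+1)\le(2eK^2)^{n/2}\,2^ke^{-j\Lambda}.$$

Each promotion increases $\mathbb ES(v)$ by at least $1/16$. Summing the tail bounds, each capped at $1$, yields

$$\frac k{16}\le\mathbb ES(v)\le3+\frac{\frac n2\ln(2eK^2)+k}{\Lambda}.$$

For large $n$ we have $\Lambda\ge32$, so $k=O(\sqrt n)$. Both operations occur only $O(\sqrt n)$ times, and the construction must reach a successful state. ∎

### C. Proof of Theorem 3

Recall that $\sigma^2=1-2\eta$. Enumerate all sequences of at most $C_0\sqrt n$ operations that end with $s\ge1-\eta$. For each, output $\lceil e^{17\sqrt n/\eta}\rceil$ independent copies of

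$$D\big(v+\sqrt{s-\sigma^2}\,Z\big).$$

The list has size $2^{O(\sqrt n)}$. Each new score or estimator makes at most $n+2$ calls to the preceding ones, so the total cost is $2^{O(\sqrt n\log n)}$.

Consider the sequence from Lemma 2, and let $F(v)$ be the probability that one copy has squared error at most $\theta n\sigma^2$. Then $F=H_t\chi$ for a function $\chi$ with values in $[0,1]$, where $t=s-\sigma^2\ge\eta$.

A noise vector of variance $s\le1$ has squared norm at most $(1+\eta)n$, except with exponentially small probability. Lemma 2 and (2) therefore give $\mathbb EF(x+\sigma Z)\ge n^{-2}/2$. Hence the set

$$\mathcal U=\{\zeta:F(x+\sigma\zeta)\ge n^{-2}/4\}$$

has Gaussian measure at least $n^{-2}/4$.

Let $\mathcal G=\{\zeta:\operatorname{dist}(\zeta,\mathcal U)<3n^{1/4}\}$. Maurey's inequality [17] states that

$$\mathbb E\exp\big(\operatorname{dist}(Z,\mathcal U)^2/4\big)\le1/\mathbb P(Z\in\mathcal U).$$

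It follows that $\mathbb P(Z\notin\mathcal G)\le4n^2e^{-9\sqrt n/4}\le e^{-\sqrt n}$.

Any $v$ as in the theorem lies within $4n^{1/4}$ of a point $u$ with $F(u)\ge n^{-2}/4$. Lemma 1(i), with exponent $1/2$, gives

$$F(v)\ge F(u)^2e^{-16\sqrt n/\eta}.$$

The probability that all copies fail is therefore at most $e^{-n}$ for large $n$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Choose $K>2^b$ and constants with $1-K^{-2}<\theta<\mu_1<\mu$. There are fewer than $2^{L+1}$ files of length at most $L$, so for large $n$

$$\operatorname{vol}\Omega_\sigma\le2^{nb+1}(2\pi e\sigma^2)^{n/2}\le\operatorname{vol}B(K\sigma\sqrt n).$$

For Corollary 1, take $K=\beta2^r$ and $\Omega_\sigma=\{u:\|u-g(f(u))\|\le\beta\sigma\sqrt n\}$. This set is covered by $2^{nr}$ balls of radius $\beta\sigma\sqrt n$, so the same final bound holds. The rest of the proof is common to both results.

*The algorithm.* Let $(A_1,y_1)$ consist of the first $M=\lceil\mu_1n\rceil$ measurements, and hold out the others. Define

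$$\sigma_1^2=\frac nM(\rho^2+\delta^2),\qquad \sigma_{t+1}^2=\frac nM(\theta\sigma_t^2+\delta^2).$$

All levels $\kappa\sigma_t$ lie in $[\delta,C\rho]$ for a suitable $C$. Also, $\sigma_T=O(\delta)$ for some $T=O(\log n)$. For $k\le T$, let $\mathcal A_k$ be a $1/n$-net of the unit ball of $\mathbb R^k$, contained in that ball and of size at most $(3n)^k$.

We grow a tree of depth $T$ with root $x^1=0$. At a node with path $x^1,\dots,x^t$, apply Gram–Schmidt to the residuals $y_1-A_1x^i$, omitting dependent ones. Call the resulting vectors $q_1,\dots,q_k$. For every $\alpha\in\mathcal A_k$, form

$$v=x^t+\sigma_t\Big(\sqrt n\sum_{j\le k}\alpha_jA_1^Tq_j+\sqrt{1-\|\alpha\|^2}\,\xi_t\Big),\tag{5}$$

where $\xi_1,\dots,\xi_T$ are independent standard Gaussian vectors. Run Theorem 3 on $v$, with noise level $\sigma_t$ and set $\Omega_{\kappa\sigma_t}$. All returned vectors become children of the node.

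The size of the tree and the total cost are $2^{O(\sqrt n\log n)}$. The output is the leaf with the smallest residual on the held-out measurements, as in cross-validation [18].

*Conditioning on a path.* For the analysis, follow the path that always moves to the child closest to $x$. Write $z_1$ for the noise in $y_1$, and set

$$G=[\sqrt nA_1,\ z_1/\sigma_z],\qquad d^t=(x-x^t,\ \sqrt n\,\sigma_z).$$

If $\sigma_z=0$, use an independent Gaussian last column. Then $G$ is a standard Gaussian $M\times(n+1)$ matrix, and $y_1-A_1x^t=Gd^t/\sqrt n$.

Apply Gram–Schmidt to $d^1,d^2,\dots$, again omitting dependent vectors, to obtain $e_1,e_2,\dots$. Almost surely, $q_1,q_2,\dots$ is the Gram–Schmidt sequence of $Ge_1,Ge_2,\dots$. If the path supplies fewer than $T$ vectors $e_j$, extend both sequences by a fixed rule.

Each $e_j$ is determined by the algorithm's randomness and by $(Ge_i,G^Tq_i)_{i<j}$. Inductively, given these data, the block of $G$ orthogonal to the earlier $e_i$ on the right and to the earlier $q_i$ on the left is still standard Gaussian. Reveal $Ge_j$ and then $G^Tq_j$. Since $q_j\perp Ge_i$ for $i<j$, we obtain

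$$G^Tq_j=\lambda_je_j+(I-P_j)\gamma_j .$$

Here $P_j$ projects onto $\operatorname{span}(e_1,\dots,e_j)$ and $\lambda_j^2\sim\chi^2_{M-j+1}$. We supply the components $P_j\gamma_j$ from independent randomness. The $\gamma_j$ are then i.i.d. standard Gaussian vectors, independent of the algorithm's randomness.

Since $\|P_j\gamma_j\|^2\sim\chi_j^2$ and $T=O(\log n)$, with probability $1-o(1)$

$$\|G^Tq_j-\sqrt M\,e_j-\gamma_j\|\le\ln n\qquad\text{for all }j\le T.\tag{6}$$

Let $\gamma'_j$ denote the first $n$ coordinates of $\gamma_j$. For fixed $t$, $k$ and $\alpha\in\mathcal A_k$, the vector

$$\zeta_{t,\alpha}=\sum_{j\le k}\alpha_j\gamma'_j+\sqrt{1-\|\alpha\|^2}\,\xi_t$$

is standard Gaussian. Let $\mathcal G_t$ be the set given by Theorem 3 at level $\sigma_t$. With probability at least $1-T^2(3n)^Te^{-\sqrt n}=1-o(1)$, every $\zeta_{t,\alpha}$ lies in $\mathcal G_t$.

*Induction along the path.* We claim that $\|d^t\|\le\sigma_t\sqrt M$. This holds for $t=1$. If it holds at $t$, then $d^t=\sigma_t\sqrt M\sum_{j\le k}\alpha_j^*e_j$ with $\|\alpha^*\|\le1$. Choose $\alpha\in\mathcal A_k$ within $1/n$ of $\alpha^*$. By (6), the vector (5) satisfies

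$$\|v-x-\sigma_t\zeta_{t,\alpha}\|\le\sigma_t(1+T\ln n)\le\sigma_tn^{1/4}.$$

The denoiser uses fresh randomness. Except with probability $e^{-n}$, Theorem 3 therefore gives $\|x^{t+1}-x\|^2\le\theta n\sigma_t^2$. This implies the claim at $t+1$. Thus, with probability $1-o(1)$, some leaf is within $O(\delta\sqrt n)$ of $x$.

*Selecting a leaf.* The tree is independent of the $\Theta(n)$ held-out measurements. For each leaf $c$, the held-out residual has i.i.d. centered Gaussian entries of variance $\|x-c\|^2/n+\sigma_z^2$. There are $2^{o(n)}$ leaves. By chi-square concentration and a union bound, with probability $1-o(1)$ all empirical variances are within a factor of two of their means. The selected leaf therefore has error $O(\delta\sqrt n)$. ∎

### E. Proof of Theorem 2

Choose $b'<b$ with $4^{-b'}<1-\mu$, and set $\Delta=\delta/n$. Draw $x\sim\mathcal N(0,\rho^2I/2)$ and an independent uniform key of $\lfloor nb'\rfloor$ bits.

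For a center $c$ and a point $q\in\Delta\mathbb Z^n$, let $N_c(q)$ be the rank of $q$ when lattice points are ordered by distance from $c$, with a fixed rule for ties. Counting disjoint cubes gives

$$N_c(q)\,\Delta^n\le\operatorname{vol}B\big(\|q-c\|+\Delta\sqrt n/2\big).\tag{7}$$

The encoder rounds $u$ to a lattice point $q$ and uses one of two formats:

- If $\|q\|\le2^{b'}\|q-x\|$, it writes $0$ followed by $N_0(q)$ in binary.
- Otherwise it writes $1$, the key, and $N_x(q)$ in binary.

The decoder inverts either format, and returns $0$ on all other strings. The code has resolution $\Delta$. In both cases, (7) implies

$$\ell(u)\le2+nb'+n\log_2\frac{\sqrt{2\pi e}\,(\|u-x\|/\sqrt n+\Delta)}{\Delta}.$$

For large $n$, the overhead of $x$ is thus at most $b$ at every level $\sigma\ge\delta$.

Now run the algorithm against a reference code that always uses the first format, and whose decoder returns $0$ on strings beginning with $1$. Its queries and output depend only on $A$, $Ax$ and its own randomness.

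A decoder query distinguishes the two codes only if it contains the key in the prescribed position. This has probability $2^{-\lfloor nb'\rfloor}$.

An encoder query distinguishes them only if its rounded value satisfies $\|q-x\|<2^{-b'}\|q\|$. The sine of the angle between $q$ and $x$ is then less than $2^{-b'}$, so

$$\operatorname{dist}(x,\mathbb Rq)<2^{-b'}\|x\|.\tag{8}$$

Condition on $A$, $Ax$ and the algorithm's randomness. The component of $x$ orthogonal to $q$ and to the rows of $A$ is an isotropic Gaussian vector in at least $(1-\mu)n-1$ dimensions. Since $4^{-b'}<1-\mu$, chi-square concentration shows that (8) has probability $e^{-\Omega(n)}$. The same bound applies with the output $\hat x$ in place of $q$.

For small enough $c$, a union bound over $2^{cn}$ calls shows that, except with probability $2^{-2cn}$, the two runs coincide, $\|\hat x-x\|\ge2^{-b'}\|x\|$, and $\rho\sqrt n/2\le\|x\|\le\rho\sqrt n$. Averaging over the signal and the key gives a fixed signal and code with the stated properties. ∎
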